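# SEMIDERIVATIVES OF SOLUTION SETS OF TWO-STAGE STOCHASTIC PROGRAMS WITH DEGENERATE COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage stochastic programs over a polytope are studied for analytic first-stage costs on which no growth condition is imposed. The expected recourse function has a positive definite Hessian at the optimum and is perturbed in $C^1$. For costs that are convex on the whole space, a condition on the Taylor expansion is shown to imply semidifferentiability of the solution set, and the semiderivative is obtained by lexicographic minimization of the Taylor terms. The condition describes the largest class of such costs that is closed under separable sums and guarantees semidifferentiability for all choices of the remaining data. For polynomial costs that are convex on the constraint set, the single-valued semiderivatives are determined up to auxiliary coordinates: they are exactly the continuous, positively homogeneous, semialgebraic functions of the gradient of the perturbation. For polynomials that are convex on the whole space, only algebraic functions of odd degree occur.

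**Key words.** two-stage stochastic programs, solution sets, semiderivatives, degenerate minima, lexicographic minimization, semialgebraic mappings

**AMS subject classifications.** 90C15, 90C31, 14P10

## 1. Introduction

In a two-stage stochastic program, the cost of a decision taken in advance is balanced against the expected cost of correcting it later. The underlying distribution is rarely known exactly, so one wants to know how optimal decisions respond to errors in it. To first order, this response is described by the semiderivative of the solution-set mapping, which also determines the limit laws of estimated solutions [5], [10].

The known descriptions of this derivative rest on second-order growth. Under such a condition, and for polyhedral constraints, it is the solution set of an auxiliary quadratic program [4], [6]. Dentcheva and Römisch [5] established this for two-stage models with multiple solutions, and verified their hypotheses for linear and convex quadratic first-stage costs. Recent stability results for regularized convex problems use polyhedral structure [12], [14] or second-order nondegeneracy [13]. The present paper considers first-stage costs that are polynomials of higher degree, or analytic functions, and may be degenerate. It asks when the semiderivative exists, how it is computed, and which mappings it can be.

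The programs have the form

$$\min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

where $C\subseteq\mathbb R^m$, $A$ is an $(s,m)$-matrix, and

$$Q_\mu(y)=\int_{\mathbb R^s}\tilde Q(\omega-y)\,\mu(\mathrm d\omega),\qquad \tilde Q(t)=\inf\{\langle q,u\rangle:Wu=t,\ u\ge0\}.\tag{1.2}$$

For convex $Q:\mathbb R^s\to\mathbb R$ and $y\in A(C)$ we put, as in [5],

$$\psi(Q)=\operatorname{argmin}\{g(x)+Q(Ax):x\in C\},\qquad \sigma(y)=\operatorname{argmin}\{g(x):x\in C,\ Ax=y\}.$$

The following conditions are assumed throughout.

(A1) $C$ is a nonempty convex polytope, and $g$ is real analytic on $\mathbb R^m$ and convex on $C$.

(A2) $Q_\mu$ is convex and continuously differentiable on $\mathbb R^s$, and $\bar x\in\psi(Q_\mu)$. Near $\bar y=A\bar x$ the function $Q_\mu$ is twice continuously differentiable, and $H=\nabla^2Q_\mu(\bar y)$ is positive definite.

Only the values of $g$ on $C$ enter (1.1), and these extend to a finite convex function on $\mathbb R^m$. An unbounded polyhedron $C$ may be replaced by its intersection with a large cube if $\psi(Q_\mu)$ is bounded. Criteria for (A2) are discussed in [5, Proposition 2.10 and Remark 4.10].

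A *perturbation in direction* $v$ is a sequence of convex functions $Q_n=Q_\mu+t_nv_n$ with $t_n\to0+$ and $v_n\to v$ in $C^1(\mathbb R^s)$, i.e., locally uniformly together with the gradients. We call $\psi$ *semidifferentiable* at $(Q_\mu,\bar x)$ if, for every perturbation, the Painlevé–Kuratowski limit

$$D\psi(Q_\mu,\bar x;v)=\lim_{n\to\infty}\frac1{t_n}(\psi(Q_n)-\bar x)\tag{1.3}$$

exists and is nonempty. Interlacing two sequences shows that the limit then depends only on $v$.

We write $\partial_u$ for the derivative in direction $u$, and $g(\bar x+\xi)=\sum_{k\ge0}g_k(\xi)$ for the Taylor expansion into forms $g_k$ of degree $k$. Let $T$ be the tangent cone to $C$ at $\bar x$, and put

$$\ell(\xi)=g_1(\xi)+\langle\nabla Q_\mu(\bar y),A\xi\rangle,\qquad J_w(\xi)=g_2(\xi)+\tfrac12\langle HA\xi,A\xi\rangle+\langle w,A\xi\rangle,$$

$$\Lambda_2(w)=\operatorname{argmin}\{J_w(\xi):\xi\in T,\ \ell(\xi)=0\}.$$

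For quadratic $g$ and perturbations in $C^{1,1}$, Theorem 4.9 of [5] identifies (1.3) with $\Lambda_2(\nabla v(\bar y))$. This formula does not extend to costs of degree four.

*Example* 1.1. Let $W=(I,-I)$, $q=(1,\dots,1)$, and let $\mu$ be uniform on $[-\frac12,\frac12]^s$. On this cube,

$$Q_\mu(y)=\|y\|^2+s/4.\tag{1.4}$$

Take $s=2$ and $Ax=(x_1-x_3,x_1-x_2)$ as in [5, Example 1.1], but let $g(x)=x_1^4+x_2^4+x_3^4$ and $C=[-\frac14,\frac14]^3$. Then $\bar x=0$ and every $\psi(Q)$ is a singleton, whereas $\Lambda_2(w)$ is the line $\{\xi:A\xi=-w/2\}$.

Section 2 collects properties that every semiderivative has. Section 3 treats analytic costs that are convex on $\mathbb R^m$. If their Taylor expansion is *triangular*, then $\psi$ is semidifferentiable, and the semiderivative results from minimizing $g_3,g_4,\dots$ successively over $\Lambda_2$ (Theorem 3.2). This covers all finite sums of convex analytic functions of linear forms. If the expansion is not triangular, semidifferentiability fails in a model built from two copies of $g$ (Theorem 3.4).

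Section 4 contains the main result. Every continuous, positively homogeneous, semialgebraic mapping is a block of coordinates of a single-valued semiderivative, for a polynomial $g$ convex on $C$ and the fixed recourse function (1.4). No other single-valued mappings arise from polynomial costs (Theorem 4.6). Convexity on $C$ cannot be strengthened to convexity of the polynomial on $\mathbb R^m$, because of a parity obstruction (Theorem 4.7).

Hierarchical selection among minimizers is familiar from viscosity methods [1], and Kiselman [11] showed that partial minimization of convex analytic functions can produce fractional powers. The closest relatives of section 4 are inverse theorems of parametric optimization. Continuous mappings are solution mappings of convex programs, but the data are then general convex functions and sets [2]. Continuous piecewise affine mappings are linear images of solutions of parametric linear programs [8]. Minimizers of polynomials serve as approximants in [9], without a convexity requirement. In section 4 the cost is both polynomial and jointly convex, and the constraints are linear. The construction borrows the virtual roots and generalized Taylor formulas of [7].

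## 2. Basic properties of perturbed solutions

We shall use the following consequence of the first-order optimality condition. Let $Q$ and $Q'$ be convex and differentiable, and let $x\in\psi(Q)$. Then $x\in\sigma(Ax)\subseteq\psi(Q)$, and

$$\psi(Q')=\sigma(Ax)\quad\text{if }\nabla Q'(Ax)=\nabla Q(Ax)\text{ and }Q'\text{ is strictly convex near }Ax.\tag{2.1}$$

The first lemma adapts arguments from [5, Theorem 2.3 and Proposition 4.5].

LEMMA 2.1. *Let $(Q_n)$ be a perturbation in direction $v$, and let $x_n\in\psi(Q_n)$. Then $\|Ax_n-\bar y\|=O(t_n)$, and every accumulation point of $\xi_n=(x_n-\bar x)/t_n$ lies in $\Lambda_2(\nabla v(\bar y))$.*

*Proof.* By (A2) and compactness, there is $\kappa>0$ such that $\langle\nabla Q_\mu(y)-\nabla Q_\mu(\bar y),y-\bar y\rangle\ge\kappa\|y-\bar y\|^2$ on $A(C)$. Adding the optimality conditions at $x_n$ and $\bar x$, and using the monotonicity of $\nabla g$ on $C$, we obtain
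$$\kappa\|Ax_n-\bar y\|\le t_n\|\nabla v_n(Ax_n)\|=O(t_n).$$

Put $w=\nabla v(\bar y)$ and $F_n=g+Q_n(A\,\cdot)$. Uniformly for bounded $\xi$,
$$F_n(\bar x+t_n\xi)-F_n(\bar x)=t_n\ell(\xi)+t_n^2J_w(\xi)+o(t_n^2).$$
Let $\xi_n\to\xi$ along a subsequence, and let $\xi'\in T$ with $\ell(\xi')=0$. Since $\bar x+t_n\xi'\in C$ for large $n$, we have $\ell(\xi_n)/t_n+J_w(\xi_n)\le J_w(\xi')+o(1)$. As $\ell(\xi_n)\ge0$, it follows that $\ell(\xi)=0$ and $J_w(\xi)\le J_w(\xi')$. ∎

PROPOSITION 2.2. *Suppose that the limit* (1.3) *exists and is nonempty whenever all $v_n$ are linear, and denote it by $D(w)$ for $v=\langle w,\cdot\rangle$. Then $\psi$ is semidifferentiable at $(Q_\mu,\bar x)$, and*
$$D\psi(Q_\mu,\bar x;v)=D(\nabla v(\bar y)).$$
*The mapping $D$ is positively homogeneous and continuous with respect to set convergence. If $g$ is a polynomial, the graph of $D$ is semialgebraic.*

*Proof.* Let $(Q_n)$ be any perturbation, and choose $y_n\in A\psi(Q_n)$. Then $w_n=\nabla v_n(y_n)\to\nabla v(\bar y)$ by Lemma 2.1, and (2.1) gives $\sigma(y_n)=\psi(Q_\mu+t_n\langle w_n,\cdot\rangle)$ for large $n$. Hence $(\sigma(y_n)-\bar x)/t_n\to D(\nabla v(\bar y))$ for every choice of $(y_n)$. This proves the first assertion, because $\psi(Q_n)$ is the union of the sets $\sigma(y)$, $y\in A\psi(Q_n)$.

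Homogeneity is clear. For fixed $\xi$, the distance from $\xi$ to $(\psi(Q_\mu+t\langle w',\cdot\rangle)-\bar x)/t$ tends to $d(\xi,D(w))$ as $(t,w')\to(0+,w)$. Letting first $t\to0+$ and then $w'\to w$ shows that $d(\xi,D(\cdot))$ is continuous. Thus $D$ is continuous.

Let $\hat Q$ be the second-order Taylor polynomial of $Q_\mu$ at $\bar y$, and let $y(t)$ be the unique element of $A\psi(\hat Q+t\langle w,\cdot\rangle)$. Lemma 2.1, applied to $\hat Q$, yields $y(t)-\bar y=O(t)$. Therefore $w(t)=w+t^{-1}(\nabla\hat Q-\nabla Q_\mu)(y(t))\to w$. By (2.1), $\psi(\hat Q+t\langle w,\cdot\rangle)=\psi(Q_\mu+t\langle w(t),\cdot\rangle)$ for small $t$, so that

$$D(w)=\lim_{t\to0+}\frac1t\big(\psi(\hat Q+t\langle w,\cdot\rangle)-\bar x\big).\tag{2.2}$$

For polynomial $g$, the last assertion follows from (2.2) and the Tarski–Seidenberg theorem. ∎

If $D(\nabla v(\bar y))$ is a single point, then $(x_n-\bar x)/t_n$ converges to it for every choice of $x_n\in\psi(Q_n)$. Otherwise the convexity of the sets $\psi(Q_n)$ would produce a second point in the upper set limit.

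## 3. A lexicographic formula for the semiderivative

In this section $g$ is analytic and convex on all of $\mathbb R^m$. For $u\in\mathbb R^m$ let
$$k(u)=\inf\{k\ge2:g_k(u)\ne0\}\in\{2,3,\dots,\infty\}.$$
By convexity, $g_{k(u)}(u)>0$ if $k(u)$ is finite. We call $g$ *triangular at* $\bar x$ if

$$\partial_ug_j\equiv0\qquad\text{for all }u\in\mathbb R^m\text{ and }2\le j<k(u).\tag{3.1}$$

In words, a direction does not enter the nonlinear Taylor terms before the order at which $g$ grows along it.

PROPOSITION 3.1. *Convex quadratic functions and convex analytic functions of one variable are triangular at every point. Triangularity is preserved by sums and by affine substitutions, at corresponding points. In particular, every finite sum $\sum_ih_i(\langle a_i,x\rangle)$ with convex analytic $h_i:\mathbb R\to\mathbb R$ is triangular at every point.*

*Proof.* A positive semidefinite quadratic form that vanishes at $u$ is invariant along $u$. A form in one variable that vanishes at some $u\neq0$ is zero. In a sum the leading terms along $u$ are positive and cannot cancel, so $k(u)$ is the minimum of the orders of the summands. Finally, a substitution with linear part $B$ replaces $g_j$ by $g_j\circ B$ and $k(u)$ by $k(Bu)$. ∎

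THEOREM 3.2. *Assume* (A1) *and* (A2), *and let $g$ be convex on $\mathbb R^m$ and triangular at $\bar x$. Put*
$$\Lambda_k(w)=\operatorname{argmin}\{g_k(\xi):\xi\in\Lambda_{k-1}(w)\}\quad(k\ge3),\qquad\Lambda(w)=\bigcap_{k\ge2}\Lambda_k(w).$$
*Then $\psi$ is semidifferentiable at $(Q_\mu,\bar x)$, and $D\psi(Q_\mu,\bar x;v)=\Lambda(\nabla v(\bar y))$.*

*Proof.* We may assume $\bar x=0$. Then $C$ is described by finitely many inequalities $\langle a,x\rangle\le b$ with $b\ge0$, and those with $b=0$ describe $T$. Let
$$N=\{u\in\ker A:\partial_ug\equiv0\}.$$
If $x\in\psi(Q)$, then $(x+N)\cap C\subseteq\psi(Q)$.

Consider $u\in\ker A\setminus N$ with $g_1(u)=0$. By (3.1) and analyticity, $k=k(u)$ is finite, and

$$r_n^{1-k}\,\partial_ug(r_n\xi_n)\to\partial_ug_k(\xi)\qquad\text{whenever }r_n\to0+,\ \xi_n\to\xi.\tag{3.2}$$

Consequently $\tau\mapsto\partial_ug_k(\xi+\tau u)$ is a limit of nondecreasing functions. Thus $\tau\mapsto g_k(\xi+\tau u)$ is a convex polynomial of exact degree $k\ge2$, and so it is strictly convex.

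Fix a perturbation $(Q_n)$ in direction $v$, and put $w=\nabla v(\bar y)$.

*Step* 1: $d(0,\psi(Q_n))=O(t_n)$. Let $x_n$ be the element of least norm in $\psi(Q_n)$. Suppose that, along a subsequence, $\|x_n\|/t_n\to\infty$, $x_n\to x^*$, and $x_n/\|x_n\|\to u$. Then $u\in T$, and $Au=0$ by Lemma 2.1. A constraint that is active at infinitely many $x_n$ satisfies $\langle a,u\rangle\ge0$. Hence $-u$ is a feasible direction at $x_n$ for large $n$, and optimality gives $\partial_ug(x_n)\le0$. Moreover $u\notin N$, since otherwise a short step along $-u$ would give a solution of smaller norm.

If $x^*\ne0$, then $[0,x^*]\subseteq\psi(Q_\mu)\cap\ker A$, so $g$ is constant on this segment. Then $g_k(u)=0$ for all $k\geq1$, and (3.1) gives $u\in N$. Therefore $x^*=0$, and $g_1(u)\le0$. The optimality of $0$ yields $g_1(u)\ge0$. Now (3.2) applies and gives
$$\|x_n\|^{1-k}\,\partial_ug(x_n)\to kg_k(u)>0,$$
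a contradiction.

*Step* 2: *if $\xi_n\in\psi(Q_n)/t_n$ and $\xi_n\to\xi$ along a subsequence, then*

$$\Lambda(w)=(\xi+N)\cap T.\tag{3.3}$$

By Lemma 2.1, $\xi\in\Lambda_2(w)$. The functions $\ell$, $J_w$, and all $g_j$ are constant on $\xi+N$, so $(\xi+N)\cap T\subseteq\Lambda_2(w)$.

Let $\xi'\in\Lambda_2(w)$ with $u=\xi'-\xi\notin N$. Since $H$ is positive definite, $Au=0$, and hence $g_1(u)=\ell(u)=0$. A constraint that is active at infinitely many $t_n\xi_n$ has $b=0$ and $\langle a,\xi\rangle=0$, whence $\langle a,u\rangle\le0$. So $u$ is a feasible direction at $t_n\xi_n$ for large $n$, and $\partial_ug(t_n\xi_n)\ge0$. By (3.2), $\partial_ug_k(\xi)\ge0$ for $k=k(u)$. Strict convexity gives $g_k(\xi')>g_k(\xi)$, while $g_j(\xi')=g_j(\xi)$ for $j<k$ by (3.1). Here $k\ge3$, because $J_w(\xi')=J_w(\xi)$. Thus $\xi$ strictly precedes $\xi'$ in the lexicographic order given by $(g_3,g_4,\dots)$. This proves (3.3).

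*Step* 3. By Steps 1 and 2, the upper limit of $\psi(Q_n)/t_n$ is a nonempty subset of $\Lambda(w)$. Let $\xi'\in\Lambda(w)$. Every subsequence has a further subsequence along which some $\xi_n\in\psi(Q_n)/t_n$ converge to a point $\xi$. By (3.3), $u=\xi'-\xi\in N$.

Fix $\lambda\in(0,1)$. Each constraint of $T$ satisfies either $\langle a,u\rangle\le0$ or $\langle a,\xi+\lambda u\rangle<0$. Hence, for large $n$, the point $t_n(\xi_n+\lambda u)$ belongs to $C$ and therefore to $\psi(Q_n)$. Along this subsequence,
$$\limsup_{n\to\infty}d(\xi',\psi(Q_n)/t_n)\le(1-\lambda)\|u\|.$$
Since $\lambda$ and the first subsequence were arbitrary, $\xi'$ lies in the lower set limit. ∎

For quadratic $g$ we have $\Lambda=\Lambda_2$, which is the formula of [5].

*Example* 3.3. The cost in Example 1.1 is triangular. With $\eta=-w/2$, Theorem 3.2 gives $D(w)=\{(\tau,\tau-\eta_2,\tau-\eta_1)\}$, where $\tau$ is the real solution of
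$$\tau^3+(\tau-\eta_1)^3+(\tau-\eta_2)^3=0.$$
The cubes of three linear forms spanning a plane cannot add up to zero. Hence $D$ is linear on no open set, although no constraint is active.

Condition (3.1) becomes necessary once a model may contain two groups of activities with the same cost function.

THEOREM 3.4. *For $g$ analytic and convex on $\mathbb R^m$ and $\bar x\in\mathbb R^m$, the following are equivalent.*

(i) *$g$ is triangular at $\bar x$.*

(ii) *Whenever the first-stage cost is $g(x)+g(x')$ plus a linear function of $(x,x')$, and* (A1), (A2) *hold at $(\bar x,\bar x)$, the mapping $\psi$ is semidifferentiable at $(Q_\mu,(\bar x,\bar x))$.*

*Proof.* Proposition 3.1 and Theorem 3.2 show that (i) implies (ii).

Assume (ii), and suppose that (3.1) fails for a unit vector $u$. We may assume $\bar x=0$ and, by the choice of the linear function, $g_1=0$. Let $j$ be the least index with $p:=\partial_ug_j\not\equiv0$. Then $2\le j<k(u)$. Hence $p(u)=jg_j(u)=0$, and $g_2$ is invariant along $u$.

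Take $C=[-1,1]^{2m}$, a $(2m-1,2m)$-matrix $A$ with kernel $\mathbb R(u,-u)$, and the recourse function (1.4). Then $J_w$ is the sum of $\langle w,A\,\cdot\rangle$ and a positive definite quadratic form in $A(\xi,\xi')$. So $\Lambda_2(w)=A^{-1}(Rw)$ for a nonsingular matrix $R$. For $\eta,\eta'\perp u$, let $D[\eta,\eta']$ denote $D(w)$ for the unique $w$ with
$$\Lambda_2(w)=\{(\eta+\tau u,\ \eta'+(1-\tau)u):\tau\in\mathbb R\}.$$
By Lemma 2.1 and Proposition 2.2, $D[\eta,\eta']$ is a nonempty subset of this line and depends continuously on $(\eta,\eta')$.

Solutions $(x,x')$ in the interior of $C$ satisfy $\partial_ug(x)=\partial_ug(x')$. Dividing by $t_n^{j-1}$ and passing to the limit gives $p(\xi)=p(\xi')$ for all $(\xi,\xi')\in D(w)$.

Choose $\eta\perp u$ such that $\tau\mapsto p(\eta+\tau u)$ has a finite set $Z$ of zeros. For $\varepsilon>0$, each element of $D[\varepsilon\eta,0]$ satisfies $p(\varepsilon\eta+\tau u)=p((1-\tau)u)=0$, that is, $\tau\in\varepsilon Z$. By continuity, each element of $D[0,0]$ has $\tau=0$. The same argument with $D[0,\varepsilon\eta]$ gives $\tau=1$. This contradicts $D[0,0]\neq\emptyset$. ∎

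Thus the triangular costs form the largest class of convex analytic costs that is closed under separable sums and guarantees semidifferentiability for all linear terms and all $A$, $C$, $Q_\mu$ satisfying (A1) and (A2).

*Example* 3.5. The polynomial $g(x)=x_1^2+x_1^2x_2+\|x\|^4$ is convex on $\mathbb R^2$, because its Hessian dominates the positive semidefinite matrix
$$\begin{pmatrix}2+2x_2+4x_2^2&2x_1\\2x_1&4x_1^2\end{pmatrix}.$$
It is not triangular at $0$: for $u=(0,1)$ we have $k(u)=4$ and $\partial_ug_3=x_1^2$. Take $A=(1,0)$, $C=[-\frac12,\frac12]^2$, the function (1.4), and $v(y)=-y$. The solution for $Q_\mu+tv$ satisfies $x_1\sim t/4$ and $4x_2^3=-x_1^2(1+4x_2)$. So $x_2$ is of order $t^{2/3}$, and the difference quotients diverge (cf. [11]).

## 4. Realization of semialgebraic mappings

We now prove a converse of Proposition 2.2. The idea is to let a strongly convex polynomial program carry out a computation, each step of which has a much smaller weight than the preceding ones.

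Put $\varrho=\|y\|^2$. Let $\mathcal S$ be the ring of germs of continuous semialgebraic functions defined for small $y\ne0$ in $\mathbb R^s$. Inequalities between such functions refer to small $y\neq0$. Besides the Tarski–Seidenberg theorem we use the following facts [3, Chapter 2].

(F1) For $f\in\mathcal S$ there is $k$ with $|f|\le\varrho^{-k}$. If $f>0$, there is $k$ with $f\ge\varrho^k$.

(F2) A continuous semialgebraic function on a closed ball is Hölder continuous, and a nonzero polynomial vanishes on its graph.

(F3) An open semialgebraic set is a finite union of sets $\{p_1>0,\dots,p_k>0\}$ with polynomials $p_i$.

We also use an elementary estimate. Let $z$ and $\tilde z$ minimize smooth functions $f$ and $\tilde f$ on a convex set on which $\nabla^2f\succeq\kappa I$. Adding the two optimality conditions gives

$$\kappa\|\tilde z-z\|\le\|\nabla(\tilde f-f)(\tilde z)\|.\tag{4.1}$$

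A *box program* is a polynomial $G(y,\zeta)$ together with a compact box $Z$ such that $\nabla^2_\zeta G(y,\zeta)$ is positive definite for all $\zeta\in Z$ and small $y\ne0$. By (F1), this Hessian is at least $\varrho^aI$ for some $a$. The minimizer of $G(y,\cdot)$ on $Z$ is denoted by $\zeta_G(y)$.

Let $\mathcal R$ be the set of all $f\in\mathcal S$ with the following property: for each $\nu\in\mathbb N$ there are a box program $G$, a polynomial $p$, and an integer $e\ge0$ with
$$f(y)=\varrho^{-e}p(y,\zeta_G(y))+O(\varrho^\nu).$$
A sum of box programs in separate variables is a box program. Together with (F1), this shows that $\mathcal R$ is a ring. It contains the polynomials and $\varrho^{-1}$. It is also *closed*, in the sense that $f\in\mathcal S$ belongs to $\mathcal R$ if for each $\nu$ it differs from an element of $\mathcal R$ by $O(\varrho^\nu)$.

LEMMA 4.1. *Let $G$ be a box program on $Z$, and let $Z'$ be a compact box. Let $\Gamma(y,\zeta,\tau)$ be a polynomial such that $\nabla^2_\tau\Gamma$ is positive definite on $Z\times Z'$ for small $y\ne0$, and let $\tau^*(y)$ minimize $\Gamma(y,\zeta_G(y),\cdot)$ on $Z'$. Given $\nu$, for all large $M$ the polynomial $G+\varrho^M\Gamma$ is a box program on $Z\times Z'$ with minimizer $(\zeta_G,\tau^*)+O(\varrho^\nu)$.*

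*Proof.* Choose $a$ such that $\nabla^2_\zeta G$ and $\nabla^2_\tau\Gamma$ are at least $\varrho^aI$, and let $M>2a$. The Hessian of $G+\varrho^M\Gamma$ in $(\zeta,\tau)$ has diagonal blocks at least $\frac12\varrho^aI$ and $\varrho^{M+a}I$. Its off-diagonal block is $O(\varrho^M)$. Hence it is positive definite for small $y\neq0$. For the minimizer $(\zeta,\tau)$, estimate (4.1) gives first $\zeta-\zeta_G=O(\varrho^{M-a})$ and then $\tau-\tau^*=O(\varrho^{M-2a})$. ∎

For a continuous, strictly increasing function $b$ on $[0,1]$, let $\operatorname{root}(b)$ be the minimizer of $|b|$ on $[0,1]$. It is also the minimizer of $\int_0^\tau b$ on $[0,1]$.

LEMMA 4.2. (a) *Let $c_0,\dots,c_d\in\mathcal R$ with $c_1,\dots,c_d\ge0$. Let $B_1,\dots,B_d$ be polynomials that are nondecreasing on $[0,1]$, and let $k\ge0$ be an integer. Then*
$$\operatorname{root}\Big(c_0+\sum_{i=1}^dc_iB_i(\tau)+\varrho^k\tau\Big)\in\mathcal R.$$

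(b) *If $f\in\mathcal R$, then $f_+=\max\{f,0\}\in\mathcal R$. If moreover $f>0$, then $1/f\in\mathcal R$.*

*Proof.* (a) The root is semialgebraic in $y$, and it is continuous because it is a unique minimizer. For large $j$ we can write $c_0=(c_0+\varrho^{-j})\cdot1+\varrho^{-j}\cdot(-1)$ with nonnegative coefficients. As constants are nondecreasing, we may therefore assume $c_0=0$.

Choose $j$ with $\varrho^jc_i\le1$ for all $i$. Given $\nu$, take one box program $G$ with $\varrho^jc_i=\varrho^{-e}p_i(y,\zeta_G)+O(\varrho^\nu)$ for all $i$. Apply Lemma 4.1 with new variables $\gamma\in[0,1]^d$ and

$$\Gamma=\sum_i(\varrho^e\gamma_i-p_i(y,\zeta))^2.\tag{4.2}$$

This gives a box program whose minimizer has the components $\gamma_i=\varrho^jc_i+O(\varrho^\nu)$. Apply the lemma again, with a new variable $\tau\in[0,1]$ and
$$\Gamma=\sum_i\gamma_i\int_0^\tau B_i+\tfrac12\varrho^{k+j}\tau^2.$$
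This is permitted because $\partial_\tau^2\Gamma\ge\varrho^{k+j}$ on the whole box. By (4.1), the $\tau$-component of the resulting minimizer differs from the required root by $O(\varrho^{\nu-k-j})$. Since $\nu$ is arbitrary, (a) follows.

(b) If $\varrho^k|f|\le1$, then $f_+=\varrho^{-k}\operatorname{root}(\tau-\varrho^kf)$. If $f\ge\varrho^k$, then $1/f=\varrho^{-k}\operatorname{root}(-\varrho^k+(f-\varrho^k)\tau+\varrho^k\tau)$. ∎

The next lemma reaches the zeros of polynomials that are not monotone. The functions it constructs are virtual roots in the spirit of [7].

LEMMA 4.3. *Let $P(y,z)$ be a polynomial of degree $d$ in $z\in\mathbb R$ whose leading coefficient $\lambda(y)$ has a constant nonzero sign for small $y\ne0$. Then there are $-1=\alpha_0\le\alpha_1\le\dots\le\alpha_I=1$ in $\mathcal R$ and signs $e_{ij}$, independent of $y$, such that*
$$e_{ij}\,\partial_z^jP(y,z)>0\qquad\text{for }\alpha_{i-1}(y)<z<\alpha_i(y),\quad0\le j\le d.$$
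*In particular, each zero of $P(y,\cdot)$ in $[-1,1]$ is one of the numbers $\alpha_i(y)$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Take a subdivision for $\partial_zP$, and let $[\alpha,\beta]$ be one of its intervals, with signs $e_1,\dots,e_d$ for $\partial_zP,\dots,\partial^d_zP$. Replacing $P$ by $-P$ if necessary, we assume $e_1=1$.

The function $|P(y,\cdot)|$ has a unique minimizer $z^*(y)$ on $[\alpha,\beta]$, so $z^*\in\mathcal S$. We have $P<0$ on $(\alpha,z^*)$ and $P>0$ on $(z^*,\beta)$, where either interval may be empty. It remains to show that $z^*\in\mathcal R$.

The polynomial $b(\tau)=P(y,\alpha+\tau(\beta-\alpha))$ has coefficients in $\mathcal R$. It satisfies $e_jb^{(j)}\ge0$ on $[0,1]$ for $1\le j\le d$, also where $\alpha=\beta$. We claim that each $e_jb^{(j)}$ is a finite sum of products $c(y)E(\tau)$, where $0\le c\in\mathcal R$ and $E$ is a fixed polynomial that is nonnegative on $[0,1]$. This holds for $j=d$. It passes from $j+1$ to $j$ by the identity

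$$e_jb^{(j)}(\tau)=\begin{cases}e_jb^{(j)}(0)+\int_0^\tau e_{j+1}b^{(j+1)}&\text{if }e_j=e_{j+1},\\[2pt] e_jb^{(j)}(1)+\int_\tau^1e_{j+1}b^{(j+1)}&\text{if }e_j=-e_{j+1}.\end{cases}$$

Integrating the representation of $b'$ gives $b=b(0)+\sum_ic_iB_i$ as in Lemma 4.2(a). Hence
$$z_k=\alpha+(\beta-\alpha)\operatorname{root}(b+\varrho^k\tau)\in\mathcal R\qquad\text{for every }k.$$
By monotonicity, $z_k\le z^*$ and $-\varrho^k\le P(y,z)\le0$ for $z_k<z<z^*$. Each such $z$ lies within $(\varrho^k/|\lambda|)^{1/d}$ of one of the $d$ complex zeros of $P(y,\cdot)$. Therefore $z^*-z_k\le2d(\varrho^k/|\lambda|)^{1/d}$. By (F1) and the closedness of $\mathcal R$, we obtain $z^*\in\mathcal R$. ∎

PROPOSITION 4.4. *Every real function $\phi$ that is continuous and semialgebraic on a neighborhood of $0\in\mathbb R^s$, with $\phi(0)=0$, belongs to $\mathcal R$.*

*Proof.* Fix $\nu$. Let $P_0\ne0$ be a polynomial that vanishes on the graph of $\phi$ near $0$. Let $d$ be its total degree and $P_d$ its homogeneous part of degree $d$. Choose $c\in\mathbb R^s$ with $P_d(c,1)\ne0$, and for $k\geq1$ put
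$$P(y,z)=P_0(y+\varrho^kzc,\,z).$$
The leading coefficient of $P$ in $z$ is $P_d(\varrho^kc,1)$. This is a nonzero polynomial in $\varrho$, so Lemma 4.3 applies and yields functions $\alpha_i\in\mathcal R$.

For small $y$, the equation $z=\phi(y+\varrho^kzc)$ has a solution $z\in[-1,1]$ by the intermediate value theorem. This solution is a zero of $P(y,\cdot)$. If $k$ is large, Hölder continuity gives $|z-\phi(y)|<\varrho^\nu$. Thus, for suitable $\varepsilon>0$ and each $y$ with $0<\|y\|<\varepsilon$, at least one of the points $(y,\alpha_i(y))$ lies in the open semialgebraic set
$$U=\{(y,z):0<\|y\|<\varepsilon,\ |z-\phi(y)|<\varrho^\nu\}.$$

By (F3), $U=\{\chi>0\}$, where $\chi$ is a sum of products of positive parts of polynomials. By Lemma 4.2(b), the functions $\chi_i(y)=\chi(y,\alpha_i(y))$ belong to $\mathcal R$. They are nonnegative and have a positive sum. Hence $\sum_i\chi_i\alpha_i/\sum_i\chi_i$ belongs to $\mathcal R$. It is a convex combination of numbers within $\varrho^\nu$ of $\phi(y)$. Since $\mathcal R$ is closed, $\phi\in\mathcal R$. ∎

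A box program need not be convex jointly in $(y,\zeta)$, and its minimizer need not converge as $y\to0$. The next construction removes both defects.

THEOREM 4.5. *Let $\phi$ be a continuous semialgebraic mapping from a neighborhood of $0\in\mathbb R^s$ to $\mathbb R^l$ with $\phi(0)=0$, and let $\nu\ge1$ be an integer. Then there are a polytope $C\subset\mathbb R^s\times\mathbb R^l\times\mathbb R^{l'}$ and a polynomial $g$, convex on $C$, with the following properties, where $A$ is the projection onto $\mathbb R^s$. The set $A(C)$ is a neighborhood of $0$, $\sigma(0)=\{0\}$, and for small $y$ the set $\sigma(y)$ consists of one point,*
$$(y,\phi(y),0)+O(\|y\|^{2\nu}).$$

*Proof.* Apply Proposition 4.4 to the components of $\phi$. Then apply Lemma 4.1 with a polynomial of the form (4.2) in new variables $z\in[-1,1]^l$. We obtain a box program $G(y,\zeta,z)$ whose minimizer $(\zeta_G,z_G)$ satisfies $z_G=\phi+O(\varrho^\nu)$. After an affine substitution, $\zeta$ ranges over $[0,1]^{l'-1}$. Let the Hessian of $G$ in $(\zeta,z)$ be at least $\varrho^aI$.

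Fix an integer $M>\max\{\deg G,\,a+2,\,4,\,\nu\}$. For small $\varepsilon\in(0,\frac12)$ and a large integer $L\geq2$, define

$$C=\{(y,z,r,h):\|y\|_\infty\le\varepsilon,\ \|z\|_\infty\le1,\ 0\le r\le\varepsilon,\ 0\le h_i\le r\ \ (1\le i<l')\},$$

$$g(y,z,r,h)=\varrho+(r-\varrho^\nu)^2+\varrho^Mr^MG(y,h/r,z)+\|z\|^{2L}.\tag{4.3}$$

Since $M>\deg G$, the function $g$ is a polynomial.

To prove convexity, consider a point of $C$ with $y\ne0$ and $r>0$. As $h/r$ is bounded, all second derivatives of the third term in (4.3) are $O(\varrho^{M-1}r^{M-2})$. Split the variables into $(y,r)$ and $(z,h)$. For small $\varepsilon$, the first diagonal block of $\nabla^2g$ is at least $I$, and the second is at least $\varrho^{M+a}r^MI$. The squared norm of the off-diagonal block is $O(\varrho^{2M-2}r^{2M-4})$, which is less than $\varrho^{M+a}r^M$ for small $\varepsilon$. So $\nabla^2g$ is positive definite at these points. They are dense in $C$, and therefore $g$ is convex on $C$.

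For $y=0$ we have $g=r^2+\|z\|^{2L}$, and $r=0$ forces $h=0$. Hence $\sigma(0)=\{0\}$.

Let $y\ne0$ be small, and write a minimizer as $(y,z,r,r\zeta)$ with $\zeta\in[0,1]^{l'-1}$. Then $(z,r,\zeta)$ minimizes
$$(r-\varrho^\nu)^2+\varrho^Mr^MG(y,\zeta,z)+\|z\|^{2L}$$
over a box. Estimate (4.1) in the variable $r$ gives $r=\varrho^\nu+O(\varrho^M)$. Thus $r\ge\frac12\varrho^\nu$ and $(r,h)=O(\varrho^\nu)$. In particular $\nabla^2g$ is positive definite at the minimizer, which is therefore unique. Comparing $(\zeta,z)$ with $(\zeta_G,z_G)$ at the same $r$ gives
$$\tfrac12\varrho^{M+a}r^M\|z-z_G\|^2\le\|z_G\|^{2L}.$$
By (F2), $\|z_G\|=O(\varrho^\delta)$ for some $\delta>0$ that does not depend on $L$. For large $L$ we conclude that $z=z_G+O(\varrho^\nu)=\phi(y)+O(\varrho^\nu)$. ∎

THEOREM 4.6. *For a mapping $\Phi:\mathbb R^s\to\mathbb R^l$, the following are equivalent.*

(i) *$\Phi$ is continuous, positively homogeneous, and semialgebraic.*

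(ii) *There is a program* (1.1) *with polynomial $g$, satisfying* (A1) *and* (A2), *such that $\psi$ has a single-valued semiderivative at $(Q_\mu,\bar x)$ and $l$ of its coordinates equal $\Phi(\nabla v(\bar y))$.*

*In* (ii) *one can always use the recourse function* (1.4) *and arrange that $\psi(Q_\mu)=\{0\}$ and*
$$D\psi(Q_\mu,0;v)=\{(-\tfrac14w,\ \Phi(w),\ 0)\},\qquad w=\nabla v(0).$$

*Proof.* Proposition 2.2 shows that (ii) implies (i).

Assume (i), and apply Theorem 4.5 with $\phi(y)=\Phi(-4y)$ and $\nu=1$. For the cost (4.3) we have $g_1=0$ and $g_2=\|y\|^2+r^2$ at the origin. With (1.4), it follows that $\psi(Q_\mu)=\sigma(0)=\{0\}$ and that (A1), (A2) hold. The component $\eta=A\xi$ is unconstrained in $T$ and contributes $2\|\eta\|^2+\langle w,\eta\rangle$ to $J_w$. Hence $A\xi=-w/4$ for all $\xi\in\Lambda_2(w)$.

Let $(Q_n)$ be a perturbation in direction $v$, and let $x_n\in\psi(Q_n)$. By Lemma 2.1, $y_n=Ax_n=O(t_n)$. Since $x_n\in\sigma(y_n)$ and $\phi$ is positively homogeneous,
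$$x_n/t_n=(y_n/t_n,\ \phi(y_n/t_n),\ 0)+O(t_n).$$
This sequence is bounded, and its accumulation points lie in $\Lambda_2(w)$ by Lemma 2.1. Therefore $y_n/t_n\to-w/4$ and $x_n/t_n\to(-w/4,\Phi(w),0)$. ∎

The cost (4.3) is only claimed to be convex on $C$. The last theorem shows that this restriction cannot be removed.

THEOREM 4.7. *Assume* (A1) *and* (A2), *let $g$ be a polynomial that is convex on $\mathbb R^m$, and let $\psi$ have a single-valued semiderivative $D$ at $(Q_\mu,\bar x)$. Suppose that a coordinate $D_i$ satisfies $P(w,D_i(w))=0$ on an open ball, where $P\in\mathbb R[w,z]$ is irreducible. Then $P$ has odd degree in $z$. In particular, for $s\ge2$ no coordinate of $D(w)$ equals $\|w\|$ on an open ball.*

*Proof.* Assume $\bar x=0$. With $\hat Q$ as in (2.2), let $X(t,w)$ be the set of minimizers on $C$ of the convex polynomial $F=g+\hat Q(A\,\cdot)+t\langle w,A\,\cdot\rangle$.

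Let $x$ be an extreme point of $X(t,w)$, and let $E$ be the affine hull of the smallest face of $C$ containing $x$. Then $x$ is a stationary point of $F$ on $E$. A second stationary point would be another minimizer on $E$. The polynomial $F$ would then be constant on a line through $x$ in $E$, and $x$ would not be extreme. Together with (2.2) and the remark after Proposition 2.2, this proves two statements.

(S1) For all $t$ and $w$, some $x\in X(t,w)$ is the only solution of the stationarity equations on the affine hull of one of the faces of $C$.

(S2) For all $w$ and $\varepsilon>0$ there is $\delta>0$ such that $\|x/t-D(w)\|<\varepsilon$ whenever $0<t<\delta$ and $x\in X(t,w)$.

Since $D$ is semialgebraic, both are first-order statements. By Tarski's transfer principle [3, Chapter 5], they hold over every real closed extension of $\mathbb R$.

Regard $w$ now as a vector of indeterminates. Order $K=\mathbb R(w)$ so that $w$ is infinitely close to the center of the given ball. Let $R$ be the real closure of $K$, and let $R'$ be the real closed field of Puiseux series over $R$ in a positive infinitesimal $t$.

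By (S1), some $x\in X(t,w)$ is the only solution in $(R')^m$ of a polynomial system with coefficients in $K(t)$. By transfer, this system is already solvable in the real closure of $K(t)$ within $R'$. So the coordinates of $x$ are algebraic over $K(t)$. By (S2), used with $\varepsilon,\delta\in R$, the coefficient of $t$ in the series $x$ is $D(w)\in R^m$.

Let $K'\subseteq R$ be the field generated over $K$ by all coefficients of $x$. A $K$-embedding of $K'$ into the algebraic closure $R(\sqrt{-1})$ acts on $x$ coefficientwise. It sends each coordinate to one of its finitely many conjugates over $K(t)$, and it is determined by the result. Hence $[K':K]$ is finite and equals the number of these embeddings.

An embedding with values in $R$ sends $x$ to a solution of the same system in $(R')^m$, so it is the identity. The other embeddings occur in complex conjugate pairs. Therefore $[K':K]$ is odd. The element $D_i(w)\in K'$ is a zero of $P(w,\cdot)$, which is irreducible over $K$ by Gauss's lemma. So the degree of $P$ in $z$ divides $[K':K]$ and is odd. The last assertion follows because $z^2-\|w\|^2$ is irreducible for $s\ge2$. ∎

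Theorem 4.7 gives only a necessary condition. We do not determine the exact class of semiderivatives for polynomials convex on $\mathbb R^m$, nor the class of set-valued semiderivatives.

*Remark* 4.8. Theorem 4.6 has a consequence for statistical estimation. In the model constructed there, estimate the center of $\mu$ by the mean $\theta_n$ of $n$ independent observations, and put $Q_n=Q_\mu(\cdot-\theta_n)$. For small $\theta_n$, this function agrees on $A(C)$ with $Q_\mu-2\langle\theta_n,\cdot\rangle$ up to a constant. The estimated solutions therefore satisfy $x_n=D(-2\theta_n)+o(\|\theta_n\|)$. By the central limit theorem, $\sqrt n\,x_n$ converges in distribution to $(-V/4,\Phi(V),0)$, where $V$ is centered normal with covariance matrix $I/3$.

For quadratic costs and a unique solution, such a limit is a piecewise linear image of a normal vector. With polynomial costs convex on $C$, every continuous, positively homogeneous, semialgebraic image of a centered normal vector occurs as a marginal of the limit law, even with simple recourse and a unique solution.
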